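\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{result}{Result}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\cK}{{\cal K}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cD}{{\cal D}}
\newcommand{\bA}{{\bf A}}

\begin{document}

\begin{flushleft}
{\Large\bf Neural Waves in Inhibition-stabilized Networks\\[3pt] without a Common Clock}

\bigskip
Claude. Autonomous unpublished manuscript
\end{flushleft}

\noindent{\bf Abstract.}
Savel'ev and Gepshtein analyzed the interference of neural waves in chains and arrays of identical excitatory-inhibitory nodes. We ask what happens, in the linear regime, when each node has its own clock: a fixed positive factor that multiplies both of its time constants. We prove that the stability conditions of the uniform network remain sufficient for every arrangement of clocks bounded away from zero and infinity, even where no block-diagonal Lyapunov function exists. For each stable circuit we find the exact minimum of the damping ratio over all clocks and all symmetric couplings with spectrum in a given band. If all waves of the uniform network oscillate in time, unequal clocks cannot lower its least damping ratio. Near the onset of a static corrugation instability, in contrast, slow nodes placed a whole number of half-wavelengths apart make a chain ring with arbitrarily weak damping, even if the uniform chain is overdamped at every wavelength. Explicit examples show that stability can be lost with a third cell per node, with second-neighbor coupling, with separate clocks for the two cells, or with clocks that change in time.

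\bigskip
\noindent{\bf Author Summary.}
Models of neural wave interference assume that the same circuit, working at the same speed, is repeated across the tissue. Differences in speed leave the static interference patterns unchanged, but they reflect running waves, and reflections in an amplifying medium can lead to runaway oscillation. We show that this does not happen in the linearized two-cell circuit with nearest-neighbor coupling, provided that speeds are constant and the two cells of a node keep the same ratio of time constants. Differences in speed can nevertheless build resonators, and we determine how weakly damped these can be.

\tableofcontents

\section{Introduction}

A wave is partly reflected where the speed of propagation changes. In a passive medium, the reflected waves merely redistribute energy. In an active medium, they may return to their origin amplified and in phase, and the medium then oscillates on its own.

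Inhibition-stabilized neural networks are active media: their recurrent excitation would be unstable without feedback inhibition \cite{tsodyks,ozeki}. Savel'ev and Gepshtein \cite{SG} coupled Wilson-Cowan circuits \cite{WC} of this kind into chains and square arrays, and showed that wave interference gives them several properties of biological vision (see also \cite{G22}). They derived conditions of stability against corrugations of every wave number, and found that some of the control parameters affect only the dynamics, leaving the static patterns intact.

There is a much larger family of parameters with the latter property. One can rescale time at every node separately, by a factor we call the \emph{clock} of the node, and no static pattern will change. Such variation is to be expected, since neuronal time constants are broadly distributed \cite{perez}. But the wave number is then no longer conserved, and the stability analysis of \cite{SG} does not apply. Does the network still settle into its interference patterns? If so, how long can it ring on the way?

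In matrix theory, stability under all such rescalings is called block $D$-stability \cite{AM,KK,kushel}. It is difficult to verify. A recent characterization of its robust form requires a bound on solutions of a Lyapunov equation for all rescalings at once \cite{CS}. The usual sufficient condition is a diagonal or block-diagonal Lyapunov function. The diagonal condition was recently shown to give global stability of nonlinear firing-rate networks with arbitrary time constants \cite{RBBC}, but it forces the excitatory subnetwork to be stable, and so excludes stabilization by inhibition. The block-diagonal condition amounts here to a Lyapunov function common to all wave numbers (\emph{cf.}~\cite{arcak,SN}). It covers some of the stable circuits and fails for others. Nor is heterogeneity harmless in general. With two variables per node it can improve stability \cite{MZM}, and it can produce sustained oscillations in an activator-inhibitor medium whose uniform parts are stable \cite{MDH}.

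Here we show that, in the linear regime, the networks of \cite{SG} need no additional condition: stability with one clock implies stability with any fixed clocks. This follows from a lower bound on the damping ratio, which is exact within the class of symmetrically coupled networks with a given spectral band. We then describe when unequal clocks create new resonances in the chain, and show by examples that the conclusion depends on the architecture. The proof uses a reduction to Gram matrices, familiar from robust control \cite{PD}, and the sense in which activity rotates in the excitation-inhibition plane, a quantity akin to the Krein signature of mechanics \cite{kirillov}.

\section{Neural chain with unequal clocks}

\subsection{Model of the chain}

Let $r(l)=(r_E(l),r_I(l))^T$ be the firing rates at node $l$. With clocks $\theta_l>0$, the linearized chain of \cite{SG} becomes
\begin{equation}
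\theta_l\frac{dr(l)}{dt}=A_0r(l)+B\,[r(l+1)+r(l-1)]+{\bf j}(l),
\label{chain}
\end{equation}
where ${\bf j}=(i_E/\tau_E,\,i_I)^T$ is the input and
\[
A_0=\begin{pmatrix}(w_{EE}-1)/\tau_E&-w_{EI}/\tau_E\\ w_{IE}&-1-w_{II}\end{pmatrix},\qquad
B=\begin{pmatrix}\tilde w_{EE}/\tau_E&-\tilde w_{EI}/\tau_E\\ \tilde w_{IE}&-\tilde w_{II}\end{pmatrix}.
\]
The weights $w$ act within nodes and the weights $\tilde w$ act between neighbors. The two cells of node $l$ have time constants $\tau_E\theta_l$ and $\theta_l$. We call the pair $(A_0,B)$ the \emph{circuit}.

If $\theta_l\equiv1$, the wave $e^{ikl}$ is governed by the matrix $A(c)=A_0+2cB$ with $c=\cos k$. The five control parameters of \cite{SG} are determined by
\begin{equation}
\tau_E\tr A(c)=\cQ-2|\cR|+2\cR c,\qquad
\tau_E\det A(c)=\cD(c)=\cM-\cK(c+\cT)^2.
\label{control}
\end{equation}
(Formulas that contain $\cM$ or $\cT$ presuppose $\cK\ne0$. The general argument does not.)

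It is convenient to treat all geometries together. A \emph{network with band} $[c_-,c_+]$, where $c_-<c_+$, consists of two self-adjoint operators on a Hilbert space: a coupling $S$ with $c_-\le S\le c_+$, and a clock operator $\Theta$ with $0<\theta_{\min}\le\Theta\le\theta_{\max}<\infty$. Its free dynamics is
\begin{equation}
\frac{dr}{dt}=Lr,\qquad L=\Theta^{-1}\bA,\qquad \bA=A_0\otimes1+2B\otimes S,
\label{net}
\end{equation}
where $\Theta$ acts on both components $r_E,r_I$. For the chain, the space is $\ell^2$, $S$ is half the adjacency matrix, $\Theta=\diag(\theta_l)$, and the band is $[-1,1]$. The same band serves for finite chains, for rings, and for chains whose links are weakened by arbitrary factors in $[0,1]$.

We call the circuit \emph{stable} on the band if
\begin{equation}
\tr A(c)<0\quad\hbox{and}\quad\det A(c)>0\qquad\hbox{for all }c\in[c_-,c_+].
\label{stable}
\end{equation}
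For the chain, these are the conditions of corrugation stability in \cite{SG}. They are necessary for exponential stability of the infinite chain with all clocks, since the clocks may be equal. We assume (\ref{stable}) from now on. In the general argument, $A_0$ and $B$ can be any real $2\times2$ matrices.

\subsection{Parameters responsible for damping}

The \emph{damping ratio} of a mode $e^{\lambda t}$ is $-\re\lambda/|\lambda|$. It equals one for pure decay and is small for a mode that rings for many cycles. Unlike the decay rate, it is unchanged when all clocks are multiplied by the same number. Put
\[
\zeta(c)=\frac{-\tr A(c)}{2\sqrt{\det A(c)}},\qquad
\zeta_u=\min\Bigl\{1,\ \min_{c_-\le c\le c_+}\zeta(c)\Bigr\}.
\]
Thus $\zeta_u$ is the least damping ratio available with a uniform clock. For the edges of the band, write
\[
A_\pm=A(c_\pm),\qquad \hat A_\pm=A_\pm/\sqrt{\det A_\pm},\qquad \zeta_\pm=\zeta(c_\pm).
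\]
We need one more parameter,
\[
\zeta_s=\tfrac12\sqrt{\det(\hat A_++\hat A_-)}.
\]
It is positive, because $\hat A_++\hat A_-$ is a positive multiple of $A(c)$ for some $c$ in the band.

For the chain, polarization of the determinant in (\ref{control}) gives
\begin{equation}
2\zeta_s^2=1+\frac{\cM+\cK(1-\cT^2)}{\sqrt{\cD(1)\cD(-1)}}.
\label{zs}
\end{equation}
When $\cK<0<\cM$, this parameter has a simple meaning. A point stimulus then generates a static wave with wave number $\tilde k$ and spatial decay rate $\kappa$, where $z=\cos(\tilde k+i\kappa)$ is a root of $\cD$ \cite{SG}. The fraction in (\ref{zs}) is $(|z|^2-1)/|1-z^2|$, and hence
\[
\zeta_s=\frac{\sinh\kappa}{\sqrt{\sinh^2\kappa+\sin^2\tilde k}}.
\]
In other words, $\zeta_s$ is the lattice form of the \emph{spatial} damping ratio of the static wave.

The temporal and spatial parameters combine into
\begin{equation}
\begin{gathered}
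F(s)=\bigl(s\zeta_+-(1-s)\zeta_-\bigr)^2+4s(1-s)\zeta_s^2,\\
\zeta_0=\min\Bigl\{\zeta_u,\ \min_{0\le s\le1}\sqrt{F(s)}\Bigr\}.
\end{gathered}
\label{z0}
\end{equation}
Clearly $0<\zeta_0\le1$. The function $F$ will enter through the quadratic form $\delta(X)=\det X-\frac14(\tr X)^2$. Expanding the determinant, we find
\begin{equation}
\delta\bigl(s\hat A_+-(1-s)\hat A_-\bigr)=1-F(s).
\label{deltaF}
\end{equation}

\section{Stability for arbitrary clocks}

Our aim in this section is to show that every point of the spectrum of $L$ has damping ratio at least $\zeta_0$.

\subsection{Reduction to the edges of the band}

The operators $S_+=(S-c_-)/(c_+-c_-)$ and $S_-=(c_+-S)/(c_+-c_-)$ are nonnegative, and
\[
\bA=A_+\otimes S_++A_-\otimes S_-.
\]
For a state $r=(r_E,r_I)$ and an operator $X\ge0$, consider the $2\times2$ Gram matrix $G_X$ with entries $\langle Xr_a,r_b\rangle$, where $a,b\in\{E,I\}$ and the inner product is linear in its first argument. This matrix is Hermitian and positive semidefinite. If $Lr=\lambda r$, taking inner products with $r_E$ and $r_I$ gives
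\begin{equation}
\lambda G_\Theta=A_+G_{S_+}+A_-G_{S_-}.
\label{gram}
\end{equation}
An identity of the same form holds if $\lambda$ is only an approximate eigenvalue. Indeed, the Gram matrices of normalized approximate eigenvectors converge along a subsequence, and the inequality $\tr G_\Theta\ge\theta_{\min}$ survives in the limit.

Suppose $\lambda$ is not real. Absorbing positive factors into the Gram matrices, we obtain
\begin{equation}
(-\zeta+i\nu)H=\hat A_+P_++\hat A_-P_-,\qquad H,P_\pm\ge0,\quad H\ne0,
\label{basic}
\end{equation}
where $-\zeta+i\nu=\lambda/|\lambda|$ and $\nu\neq0$. The size and geometry of the network have dropped out.

\subsection{Circulation of activity}

Every Hermitian $2\times2$ matrix can be written as
\[
P=\re P+ipJ,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
with $\re P$ real symmetric and $p$ real. We call $p$ the \emph{circulation}. For a Gram matrix, its sign tells whether excitation leads or lags inhibition. If $P\ge0$, then $p^2\le\det\re P$.

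Use the circular basis $(1,\pm i)^T/\sqrt2$, and denote the two diagonal entries of a matrix in this basis by $[\,\cdot\,]_1$ and $[\,\cdot\,]_2$. We claim that for every real $X$ with $\det X=1$, and every $P\ge0$ with circulation $p>0$,
\begin{equation}
\bigl|[XP]_1\bigr|-\bigl|[XP]_2\bigr|\ge2p.
\label{key}
\end{equation}
In the circular basis,
\[
X=\begin{pmatrix}a&b\\ \bar b&\bar a\end{pmatrix},\quad |a|^2-|b|^2=1,\qquad
P=\begin{pmatrix}u+p&q\\ \bar q&u-p\end{pmatrix},\quad u\ge p,\quad |q|^2\le u^2-p^2.
\]
First let $|q|^2=u^2-p^2$. Then $P=vv^*$, and the vector $y=Xv$ satisfies $|y_1|^2-|y_2|^2=|v_1|^2-|v_2|^2=2p$. The left side of (\ref{key}) is the positive number $|y_1||v_1|-|y_2||v_2|$. Its square is
\[
(|y_1|^2-|y_2|^2)(|v_1|^2-|v_2|^2)+(|y_1||v_2|-|y_2||v_1|)^2\ge4p^2,
\]
which is the reverse Cauchy-Schwarz inequality.

For general $q$, put $x=au+b\bar q$. Then (\ref{key}) reads $|x+ap|\ge2p+|x-ap|$. After squaring, this is equivalent to
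\[
p+|x-ap|\le\re(\bar ax).
\]
With $X,u,p$ fixed, the last condition defines a convex set of values of $q$. The set contains the circle $|q|^2=u^2-p^2$, so it contains the disc. This proves (\ref{key}). For $p<0$, applying (\ref{key}) to the complex conjugate of $P$ in the original basis gives $|[XP]_2|-|[XP]_1|\ge2|p|$.

\subsection{Damping of an oscillating mode}

Return to (\ref{basic}). Let $p_\pm$ and $\eta$ be the circulations of $P_\pm$ and $H$, and put $h=\sqrt{\det\re H}\ge|\eta|$. The imaginary part of (\ref{basic}), multiplied on the right by $J^{-1}$, is
\[
N:=p_+\hat A_++p_-\hat A_-=\nu(\re H)J^{-1}-\zeta\eta\,1.
\]
The first term on the right has zero trace, and therefore
\begin{equation}
\tr N=-2\zeta\eta,\qquad \delta(N)=\nu^2h^2.
\label{N}
\end{equation}
The circulations $p_\pm$ cannot both vanish, since $N=0$ would give $\re H=0$ and thus $H=0$. Two cases remain.

\emph{Rotation in the same sense, $p_+p_-\ge0$.} Here $N$ is a nonzero real multiple of $A(c)$ for some $c$ in the band. From (\ref{N}), $h\ge|\eta|$ and $\zeta^2+\nu^2=1$, we get
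\[
\zeta(c)^2=\frac{\zeta^2\eta^2}{\zeta^2\eta^2+\nu^2h^2}\le\zeta^2.
\]

\emph{Rotation in opposite senses, $p_+p_-<0$.} Say $p_+>0>p_-$, the other case being symmetric. By the triangle inequality and (\ref{key}),
\begin{align*}
\tr H=[H]_1+[H]_2
&\ge\bigl|[\hat A_+P_+]_1\bigr|-\bigl|[\hat A_-P_-]_1\bigr|
+\bigl|[\hat A_-P_-]_2\bigr|-\bigl|[\hat A_+P_+]_2\bigr|\\
&\ge2\,(|p_+|+|p_-|).
\end{align*}
For any real $U$ with $\det U=1$, the substitutions $\hat A_\pm\to U\hat A_\pm U^{-1}$, $P_\pm\to UP_\pm U^T$, $H\to UHU^T$ preserve (\ref{basic}). They also preserve the circulations, because $UJU^T=J$. The infimum of $\tr(UHU^T)$ over such $U$ is $2h$. Hence
\[
h\ge|p_+|+|p_-|.
\]
Put $s=|p_+|/(|p_+|+|p_-|)$. By (\ref{deltaF}) and (\ref{N}),
\[
1-F(s)=\frac{\delta(N)}{(|p_+|+|p_-|)^2}\ge\nu^2=1-\zeta^2,
\]
so $\zeta^2\ge F(s)$.

In both cases $|\zeta|\ge\zeta_0$. Since $\zeta_0\le1$, every approximate eigenvalue of $L$, real or not, satisfies $|\re\lambda|\ge\zeta_0|\lambda|$.

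\subsection{Exclusion of growing modes}

Let $\mu=\min_c\|A(c)^{-1}\|^{-1}>0$, with the minimum taken over the band. By the spectral theorem for $S$, $\|\bA^{-1}\|\le1/\mu$, so $\bA-\lambda\Theta$ is invertible for $|\lambda|<\mu/\theta_{\max}$. Thus the set
\[
\Omega=\{|\lambda|<\mu/\theta_{\max}\}\cup\{|\re\lambda|<\zeta_0|\lambda|\}
\]
contains no approximate eigenvalue, and hence no boundary point of the spectrum. It is open, connected and unbounded, so it is disjoint from the spectrum. It contains the imaginary axis.

The same is true for each of the clock operators $(1-t)\theta_{\max}+t\Theta$, $0\le t\le1$. The spectral projection associated with the right half-plane is therefore norm-continuous in $t$. It vanishes at $t=0$ by (\ref{stable}). A nonzero projection has norm at least one, so it also vanishes at $t=1$.

Since $L$ is bounded, it follows that $\|e^{tL}\|\le Ce^{-\gamma t}$ for every $\gamma<\zeta_0\mu/\theta_{\max}$. One constant $C$ serves all networks with the given circuit, band, $\theta_{\min}$ and $\theta_{\max}$. Otherwise, the direct sum of a sequence of networks requiring ever larger constants would be a network for which no constant works.

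We collect these conclusions below. The last assertion is proved in Appendix~A.

\begin{result}
Let the circuit satisfy (\ref{stable}) on $[c_-,c_+]$. For every network (\ref{net}) with this band, each point $\lambda$ of the spectrum of $L$ satisfies
\[
-\re\lambda\ge\zeta_0|\lambda|,\qquad |\lambda|\ge\mu/\theta_{\max},
\]
with $\zeta_0>0$ given by (\ref{z0}). For $\gamma<\zeta_0\mu/\theta_{\max}$ and $t\ge0$ we have $\|e^{tL}\|\le Ce^{-\gamma t}$, where $C$ depends only on the circuit, the band, $\gamma$, $\theta_{\min}$ and $\theta_{\max}$. The damping ratio $\zeta_0$ is attained in a network of at most two nodes, with diagonal $\Theta$ and a real symmetric $S$ (whose diagonal entries may have either sign).
\end{result}

In particular, the response to any square-summable static stimulus converges exponentially to $-\bA^{-1}{\bf j}$. This is the same interference pattern as with equal clocks.

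\subsection{Comparison with Lyapunov functions}

The classical route to stability with all clocks is a function $\sum_l\theta_l\,r(l)^TY_l\,r(l)$, with $Y_l>0$, whose derivative is negative definite. On a ring of even length, averaging over rotations allows one to take $Y_l=Y$. The requirement is then $YA_\pm+A_\pm^TY<0$.

For two stable real $2\times2$ matrices, such a $Y$ exists exactly when all convex combinations of $A_+$ with $A_-$, and of $A_+$ with $A_-^{-1}$, are stable \cite{SN}. Since
\[
\det(\hat A_++\hat A_-^{-1})=4(1+\zeta_+\zeta_--\zeta_s^2),
\]
this route works precisely when $\zeta_s^2<1+\zeta_+\zeta_-$. That range includes the chains with $\cK<0<\cM$. For them, the new content of Result~1 is the exact damping bound.

Outside that range, stability itself is beyond the reach of this method. An inhibition-stabilized example is
\begin{equation}
w_{EE}=4,\quad w_{II}=3,\quad w_{EI}=w_{IE}=7,\quad
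\tilde w_{EE}=\tilde w_{II}=\tfrac32,\quad \tilde w_{EI}=\tilde w_{IE}=0,
\label{example}
\end{equation}
with $\tau_E=1$. Here $\tr A(c)=-1$ and $\det A(c)=49-(3+3c)(4+3c)\ge7$ on $[-1,1]$, but $A_++49A_-^{-1}=\diag(5,-7)$ is unstable.

\section{Resonances created by unequal clocks}

\subsection{Circuits whose damping cannot be reduced}

The damping ratio can fall below its uniform minimum only if $\zeta_0<\zeta_u$. Each of the following two conditions rules this out.

The first is that all waves of the uniform network oscillate in time, that is, $\delta(A(c))>0$ throughout the band. Write $\delta(X)=\omega^2-|\sigma|^2$, where $\omega J$ is the antisymmetric part of $X$ and $\sigma\in\mathbb R^2$ is the first row of its traceless symmetric part. Along the band $\omega$ cannot vanish, so it keeps its sign. For $\hat A_\pm$ we thus have $\omega_+\omega_--\sigma_+\cdot\sigma_->0$, and (\ref{deltaF}) gives
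\[
1-F(s)\le s^2\delta(\hat A_+)+(1-s)^2\delta(\hat A_-)\le1-\min\zeta_\pm^2.
\]
Hence $\zeta_0=\zeta_u$. For the circuit (\ref{example}), for instance, $\zeta_0=\zeta_u=1/14$.

The second condition is
\begin{equation}
2\zeta_s^2\ge(\zeta_++\zeta_-)\min\zeta_\pm.
\label{noringing}
\end{equation}
Indeed, $F(s)$ is the average of $\zeta_+^2$, $\zeta_-^2$ and $2\zeta_s^2-\zeta_+\zeta_-$ with weights $s^2$, $(1-s)^2$ and $2s(1-s)$. Under (\ref{noringing}), all three numbers are at least $\min\zeta_\pm^2$.

The responses to short-lived stimuli in \cite{SG} were simulated with $\cM=0.01$, $\cQ=-0.01$, $\cT=-0.8$, $\cK=-0.1$ and $\cR=\pm1$. For these values, the left side of (\ref{noringing}) exceeds $0.61$ and the right side is below $0.15/\tau_E$. For $\tau_E\ge1/4$, no arrangement of clocks lowers the least damping ratio of those chains.

\subsection{Conversion of spatial into temporal oscillations}

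The situation is different when static waves decay slowly in space, so that $\zeta_s$ is small. From
\[
F(s)\ge\min\Bigl\{1,\frac{\zeta_s^2}{\zeta_+\zeta_-}\Bigr\}\bigl(s\zeta_++(1-s)\zeta_-\bigr)^2
\]
we obtain the estimate
\begin{equation}
\zeta_0\ge\min\Bigl\{\zeta_u,\ \zeta_s\sqrt{\min\zeta_\pm/\max\zeta_\pm}\Bigr\}.
\label{lower}
\end{equation}

A chain can reach this limit. Let $\cR=\cT=0$ and $\cK<0<\cM$. Then $\tr B=\tr(A_0B)=0$ and $\det B>0$. In a suitable real basis $B=bJ$, with $4b^2=|\cK|/\tau_E$. In that basis $A_0$ is symmetric, and a rotation brings it to $-\diag(a_1,a_2)$, with $a_1,a_2>0$ and $a_1a_2=\cM/\tau_E$.

Give the even nodes the clock $a_1$ and the odd nodes the clock $a_2$. Patterns equal to $(x,0)^T$ on even nodes and $(0,y)^T$ on odd nodes obey
\[
a_1\dot x=-a_1x-2by,\qquad a_2\dot y=2bx-a_2y,
\]
so $\lambda=-1\pm i\sqrt{|\cK|/\cM}$. (Here and below, a bounded periodic mode yields a point of the $\ell^2$ spectrum by truncation to large regions.) The damping ratio is
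\[
\sqrt{\frac{\cM}{\cM+|\cK|}}=\zeta_s=\tanh\kappa.
\]
Since $a_1+a_2\ge2\sqrt{a_1a_2}$, we have $\zeta(c)\ge\zeta_+=\zeta_-\ge\zeta_s$, and (\ref{lower}) shows that this value is $\zeta_0$. Alternating clocks have turned the spatial damping ratio into the temporal one.

For example, take $\tau_E=1$, $w_{EE}=2$, $w_{EI}=w_{IE}=4$, $w_{II}=14$, $\tilde w_{EE}=\tilde w_{II}=1$ and $\tilde w_{EI}=\tilde w_{IE}=2$. Then $\zeta(c)=7/\sqrt{1+12c^2}>1$, and the uniform chain has no oscillating mode. With alternating clocks it oscillates with damping ratio $1/\sqrt{13}$.

\subsection{Cavities formed by slow nodes}

In the last example the static wave has a period of four nodes, and the slow nodes are half a period apart. The same arrangement works at other wavelengths. For $\cK<0$ and $|\cT|<1$, let $k_*=\arccos(-\cT)$ be the wave number of the static corrugation that loses stability at $\cM=0$. In Appendix~B we prove the following.

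\begin{result}
Fix $\tau_E$, $\cK<0$, $\cT\in(-1,1)$, a negative upper bound on $\cQ$, and a bound on the magnitudes of the weights. There is a constant $C$ with the following property. For every such circuit with $\cM>0$ and every $n\ge2$, one can choose $\theta$ so that the infinite chain with clock $\theta$ on every $n$th node, and clock $1$ elsewhere, has a spectral point with damping ratio at most
\[
C\bigl(n\sqrt{\cM}+|\sin nk_*|\bigr).
\]
No arrangement of clocks gives a damping ratio below $\sqrt{\cM}/C$.
\end{result}

The first term reflects the attenuation of the static wave between two slow nodes. The second vanishes when their spacing is a whole number of half-wavelengths, as in a Fabry-P\'erot resonator. If $k_*/\pi$ is rational, the least damping ratio available in the chain is therefore of exact order $\sqrt{\cM}$. For every $k_*$ it tends to zero with $\cM$, because $|\sin nk_*|$ can be made arbitrarily small. The construction requires a large disparity of clocks when the damping is small.

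This effect does not rely on oscillations of the uniform chain. The circuit used for the damped static wave in Fig~2A of \cite{SG} has $\tau_E=4$, $\cQ<-22$ and $\cD(c)<4$, so that $\zeta(c)>2$ at every wave number. These inequalities persist as $\cM$ is lowered to zero with the other parameters listed there held fixed.

\section{Limits of stability}

We now relax four assumptions, one at a time. In each case stability can be lost.

\subsection{Separate clocks for the two cells}

The uniform chain with weights (\ref{example}) is stable for every $\tau_E\ge1$. Let the excitatory time constant be $1$ on even nodes and $\tau$ on odd nodes, with all inhibitory time constants equal to $1$. Consider patterns of period two. As $\tau\to\infty$, the odd excitatory cells freeze, and three of the four eigenvalues tend to the roots of
\[
(\lambda-3)\bigl((\lambda+4)^2-9\bigr)+49(\lambda+4)=\lambda^3+5\lambda^2+32\lambda+175.
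\]
Since $5\cdot32<175$, two roots have positive real parts. The chain is thus unstable for large $\tau$. By Result~1, stability is restored by \emph{slowing} the odd inhibitory cells by the same factor $\tau$.

\subsection{Three cells per node}

Consider two excitatory cells, $r_1$ and $r_2$, and one inhibitory cell, $r_3$:
\begin{align*}
\theta_l\dot r_1(l)&=-r_1(l)-3\,[r_3(l+1)+r_3(l-1)],\\
\theta_l\dot r_2(l)&=-r_2(l)+r_1(l),\\
\theta_l\dot r_3(l)&=-4r_3(l)+3\,[r_2(l+1)+r_2(l-1)].
\end{align*}
For $\theta_l\equiv1$, the characteristic polynomial is $\lambda^3+6\lambda^2+9\lambda+4+36\cos^2k$. It is stable for all $k$, because $6\cdot9>40$. Now use clocks $1$ on even nodes and $4$ on odd nodes. Patterns of period two carried by $r_1,r_2$ on even nodes and by $r_3$ on odd nodes satisfy $(\lambda+1)^3=-9$. Two roots have real part $-1+9^{1/3}/2>0$.

\subsection{Coupling of second neighbors}

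Take $\tau_E=w_{II}=\tilde w_{EI}=\tilde w_{IE}=1$, set the other weights to zero, and add connections of unit weight between excitatory cells two nodes apart. The uniform chain is governed by
\[
\begin{pmatrix}-1+2\cos2k&-2\cos k\\ 2\cos k&-2\end{pmatrix},
\]
whose trace is negative and whose determinant is $6-4\cos^2k>0$. Use clocks $1$ on even nodes and $\theta$ on odd nodes. The even excitatory and odd inhibitory cells then support a pattern governed by
\begin{equation}
\begin{pmatrix}1&-2\\ 2/\theta&-2/\theta\end{pmatrix},
\label{nnn}
\end{equation}
which is unstable for $\theta>2$.

\subsection{Clocks that change in time}

Let $\cK<0<\cM$ and $\cT^2+\cM/|\cK|<1$, as in Fig~2A of \cite{SG}. The roots $z,\bar z$ of $\cD$ then satisfy $|z|<1$. Consider patterns of period two on a ring of even length. If the odd nodes are frozen at the value $v$, the even nodes relax to $-2A_0^{-1}Bv$. The eigenvalues of $-2A_0^{-1}B$ are $1/z$ and $1/\bar z$. Letting the two sets of nodes relax in turn therefore gives a cycle with a multiplier of modulus $|z|^{-2}>1$. By continuity, growth persists when each half of the cycle is long but finite and the resting nodes have a sufficiently large finite clock.

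\section{Unequal clocks in two-dimensional arrays}

\subsection{Square array}

In the array of \cite{SG}, coupling along the diagonals is $\beta$ times the coupling along the sides. This is a network (\ref{net}) in which $S$ has the symbol
\[
f(k_x,k_y)=\cos k_x+\cos k_y+2\beta\cos k_x\cos k_y.
\]
Its band is $[-2+2\beta,\,2+2\beta]$ for $0\le\beta\le1/2$, and $[-2\beta,\,2+2\beta]$ for $\beta\ge1/2$. Result~1 applies as it stands. It also applies after removal of any set of nodes, since a compression of $S$ has its spectrum in the same band. Thus the linear responses of a stable array to points, rings and ellipses are reached with any fixed clocks bounded away from zero and infinity.

It matters that the four types of connection share one value of $\beta$. Take $\tau_E=w_{II}=1$. Let the $EE$ connections run only along diagonals, and the $EI$ and $IE$ connections only along sides, each with weight $1/2$, and set the other weights to zero. The trace is $-3+2\cos k_x\cos k_y<0$ and the determinant is $2+(\cos k_x-\cos k_y)^2>0$, so the uniform array is stable. Yet a checkerboard of clocks $1$ and $\theta>2$ leads again to the unstable matrix (\ref{nnn}).

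\subsection{Continuous medium}

The bound also holds for continuum models of the type used in \cite{G22}, and for two-species reaction-diffusion systems:
\[
\theta(x)\,\partial_tr=\Lambda r+\Gamma\nabla^2r.
\]
Here $\Lambda$ and $\Gamma$ are constant real $2\times2$ matrices, $\theta$ is bounded away from zero and infinity, and Neumann or Dirichlet conditions are imposed on a bounded domain. Suppose that $-\Gamma$ and all the matrices $\Lambda-k^2\Gamma$, $k\in\mathbb R$, are stable. Then $A(c)=c\Lambda-(1-c)\Gamma$ satisfies (\ref{stable}) on $[0,1]$.

Given an eigenfunction, equip the span of its two components with the inner product $\int(u\bar v+\nabla u\cdot\nabla\bar v)$. On that span, let $S$ and $\Theta$ represent the forms $\int u\bar v$ and $\int\theta u\bar v$. The weak eigenvalue equation, tested against the span, is the eigenvalue equation of a network with band $[0,1]$. Hence every eigenvalue has negative real part and damping ratio at least $\zeta_0$.

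\section{Conclusions}

The static interference patterns of the linearized two-cell chain and array do not require a common clock. If the uniform network is stable at all wave numbers, it remains stable when every node runs at its own fixed speed, with speeds bounded above and below. Unequal clocks can change the transients considerably, and can turn a slowly decaying spatial oscillation into a slowly decaying temporal one. The limit of this effect is the damping ratio $\zeta_0$ of (\ref{z0}).

That limit is exact over all symmetric networks with a given band. For the chain itself, we showed it to be exact when $\zeta_0=\zeta_u$, and when $\cR=\cT=0$ with $\cK<0<\cM$. It has the right order as $\cM\to0$ in the setting of Result~2 with $k_*/\pi$ rational. We have not determined the exact optimum for the chain in the remaining cases, and our results do not cover the nonlinear regime of high stimulus contrast.

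\section{Appendix A: Networks with the least damping}

If $\zeta_0=\zeta_u$, a single node with $S=c$ attains the bound, for a suitable $c$ in the band.

Suppose $\zeta_0<\zeta_u$. Since $F(0),F(1)\ge\zeta_u^2$, we have $\zeta_0^2=F(s)$ at a point $0<s<1$ where $F'(s)=0$. Put
\[
\nu=\sqrt{1-\zeta_0^2}>0,\qquad \lambda=-\zeta_0+i\nu,\qquad \rho=s\zeta_+-(1-s)\zeta_-.
\]
Then $|\rho|<\zeta_0$ by (\ref{z0}). By (\ref{deltaF}), there is a real basis in which
\[
s\hat A_+-(1-s)\hat A_-=-\rho\,1+\nu J.
\]
A change of basis common to all nodes does not affect the spectrum of $L$.

In this basis write $\hat A_\pm=-\Sigma_\pm+\omega_\pm J$, with $\Sigma_\pm$ symmetric. Then
\[
s\Sigma_+-(1-s)\Sigma_-=\rho\,1,\qquad s\omega_+-(1-s)\omega_-=\nu.
\]
Differentiating (\ref{deltaF}) gives $0=-F'(s)=2\nu(\omega_++\omega_-)$. Hence $\omega_\pm=\pm\nu$ and $\det\Sigma_\pm=1-\nu^2=\zeta_0^2$. The matrices $\Sigma_\pm$ have positive trace, so they are positive definite.

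Let $\adj$ denote the adjugate. The Hermitian matrices
\[
V_\pm=\zeta_0^{-1}\adj\Sigma_\pm\mp iJ
\]
are positive semidefinite and have rank one. Their circulations have opposite signs, so they are not proportional. Using $J\adj\Sigma_\pm=\Sigma_\pm J$, we compute
\[
\hat A_\pm V_\pm=\lambda\,(1\mp i\zeta_0^{-1}\Sigma_\pm J).
\]
With $G_+=sV_+/\sqrt{\det A_+}$ and $G_-=(1-s)V_-/\sqrt{\det A_-}$, it follows that
\begin{equation}
A_+G_++A_-G_-=\lambda H,\qquad H=1-i(\rho/\zeta_0)J>0.
\label{extremal}
\end{equation}

Now reverse the passage to (\ref{gram}). Take a complex plane with basis $r_E,r_I$, and give it the inner product whose Gram matrix is $G_++G_->0$. Define $S$ and $\Theta$ by $G_S=c_+G_++c_-G_-$ and $G_\Theta=H$. Then $c_-\le S\le c_+$ and $\Theta>0$. By (\ref{extremal}), both components of $\bA r-\lambda\Theta r$ are orthogonal to $r_E$ and $r_I$, so they vanish. Thus $\lambda$ is an eigenvalue with damping ratio $\zeta_0$. In an orthonormal eigenbasis of $\Theta$ with suitably chosen phases, $\Theta$ is diagonal and $S$ is real symmetric. $\Box$

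\section{Appendix B: Resonance of a chain with slow nodes}

All constants in this appendix depend only on the quantities fixed in Result~2. In particular, they do not depend on $n$ or $\cM$.

\subsection{Lower bound}

The numbers $\zeta_u$, $\zeta_\pm$ and $\cD(\pm1)$ lie between positive constants, and $\cM=\cD(-\cT)$ is bounded. From (\ref{zs}),
\[
\zeta_s^2(1-\zeta_s^2)=\frac{\cM|\cK|}{\cD(1)\cD(-1)}.
\]
Together with (\ref{lower}), this gives $\zeta_0\ge\sqrt{\cM}/C$, and Result~1 applies.

\subsection{Equation for periodic modes}

Put $\varepsilon=n\sqrt{\cM}+|\sin nk_*|$. Damping ratios never exceed one, so we may assume that $\varepsilon$ is smaller than a suitable constant. Let $k_j=\pi j/n$ and $c_j=\cos k_j$, and let $m$ be the integer nearest to $nk_*/\pi$. Then $|k_m-k_*|\le\pi\varepsilon/(2n)$, and so $1\le m\le n-1$.

We seek a mode with $r(l+n)=(-1)^{m+1}r(l)$, the slow nodes being at multiples of $n$. On the nodes $1,\dots,n-1$, expand
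\[
r(l)=\sum_{j=1}^{n-1}\phi_j(l)\,y_j,\qquad \phi_j(l)=\sqrt{2/n}\,\sin(k_jl).
\]
With $b_j=\phi_j(1)\bigl(1+(-1)^{j+m}\bigr)$, equations (\ref{chain}) without input become
\[
(A(c_j)-\lambda)\,y_j+b_jB\,r(0)=0,\qquad
(A_0-\lambda\theta)\,r(0)+B\sum_jb_jy_j=0.
\]
A nonzero mode therefore exists whenever all $A(c_j)-\lambda$ are invertible and the matrix
\[
Z(\lambda)=A_0-\lambda\theta-\sum_jb_j^2\,B\,(A(c_j)-\lambda)^{-1}B
\]
is singular. Note that $b_j^2\le8/n$ and $nb_m^2=8\sin^2k_*+O(\varepsilon)$.

Since $\det B=|\cK|/(4\tau_E)>0$, we may set
\[
a=8\sin^2k_*\,\det B,\qquad \theta=\frac{an^3}{\varepsilon^2},\qquad
\lambda=\frac{\varepsilon\xi}{n^2},\qquad |\xi-i|\le\tfrac12.
\]

\subsection{Location of the resonance}

For $j\ne m$ we have $|k_j-k_*|\ge\pi|j-m|/(2n)$. The ratio $|\cos k-\cos k_*|/|k-k_*|$ has a positive lower bound on $[0,\pi]$. By (\ref{control}), $\det A(c_j)$ is thus at least a constant times $(j-m)^2/n^2$. For small $\varepsilon$, the same holds for $|\det(A(c_j)-\lambda)|$, so
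\[
\|(A(c_j)-\lambda)^{-1}\|=O\bigl(n^2/(j-m)^2\bigr).
\]
All these terms together contribute $O(n)$ to $Z$.

For $j=m$, the determinant of $A(c_m)$ is $O(\varepsilon^2/n^2)$, while its trace is below a negative constant. Its eigenvalues are therefore real numbers $-d_1,-d_2$, with $d_1=O(\varepsilon^2/n^2)$ and $d_2$ bounded away from zero. The spectral projection $\Pi$ for $-d_1$ has rank one and bounded norm, and
\[
(A(c_m)-\lambda)^{-1}=-\frac{\Pi}{\lambda+d_1}+O(1),\qquad
\lambda+d_1=\frac{\varepsilon}{n^2}\bigl(\xi+O(\varepsilon)\bigr).
\]
Consequently,
\begin{equation}
\frac{\varepsilon}{n}Z=-a\xi\,1+\frac{8\sin^2k_*}{\xi}\,B\Pi B+O(\varepsilon).
\label{Z}
\end{equation}

The derivative of $\det A(c)$ at $c_m$ equals $2\tr(B\adj A(c_m))$, and it is $O(\varepsilon)$ by (\ref{control}). Since $\adj A(c_m)=-d_2\Pi-d_1(1-\Pi)$, we get $\tr(\Pi B)=O(\varepsilon)$. The Cayley-Hamilton identity for $B$ now gives
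\[
\tr(B\Pi B)=\tr B\,\tr(\Pi B)-\det B=-\det B+O(\varepsilon).
\]
Also $\det(B\Pi B)=0$. Taking the determinant of (\ref{Z}), we find
\[
\det\Bigl(\frac{\varepsilon}{n}Z\Bigr)=a^2(\xi^2+1)+O(\varepsilon),
\]
uniformly on the disc $|\xi-i|\le1/2$, where the left side is analytic. By Rouch\'e's theorem it has a zero at $\xi=i+O(\varepsilon)$. The corresponding spectral point
\[
\lambda=\frac{\varepsilon}{n^2}\bigl(i+O(\varepsilon)\bigr)
\]
has damping ratio $O(\varepsilon)$. $\Box$

\begin{thebibliography}{99}

\bibitem{tsodyks} Tsodyks MV, Skaggs WE, Sejnowski TJ, McNaughton BL. Paradoxical effects of external modulation of inhibitory interneurons. J Neurosci. 1997;17:4382--4388.

\bibitem{ozeki} Ozeki H, Finn IM, Schaffer ES, Miller KD, Ferster D. Inhibitory stabilization of the cortical network underlies visual surround suppression. Neuron. 2009;62:578--592.

\bibitem{SG} Savel'ev S, Gepshtein S. Interference of neural waves in distributed inhibition-stabilized networks. arXiv:1410.4237.

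\bibitem{WC} Wilson HR, Cowan JD. A mathematical theory of the functional dynamics of cortical and thalamic nervous tissue. Kybernetik. 1973;13:55--80.

\bibitem{G22} Gepshtein S, Pawar AS, Kwon S, Savel'ev S, Albright TD. Spatially distributed computation in cortical circuits. Sci Adv. 2022;8:eabl5865. arXiv:2202.12955.

\bibitem{perez} Perez-Nieves N, Leung VCH, Dragotti PL, Goodman DFM. Neural heterogeneity promotes robust learning. Nat Commun. 2021;12:5791.

\bibitem{AM} Arrow KJ, McManus M. A note on dynamic stability. Econometrica. 1958;26:448--454.

\bibitem{KK} Khalil HK, Kokotovi\'c PV. $D$-stability and multi-parameter singular perturbation. SIAM J Control Optim. 1979;17:56--65.

\bibitem{kushel} Kushel OY. Unifying matrix stability concepts with a view to applications. SIAM Rev. 2019;61:643--729. arXiv:1907.07089.

\bibitem{CS} Casasanta JP, Simpson-Porco JW. A Lyapunov characterization of robust $D$-stability with application to decentralized integral control of LTI systems. arXiv:2603.13608.

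\bibitem{RBBC} Retnaraj W, Betteti S, Bullo F, Cort\'es J. Global stability certificates for asymmetric firing-rate networks. arXiv:2612.15707.

\bibitem{arcak} Arcak M. Certifying spatially uniform behavior in reaction-diffusion PDE and compartmental ODE systems. Automatica. 2011;47:1219--1229.

\bibitem{SN} Shorten RN, Narendra KS. Necessary and sufficient conditions for the existence of a common quadratic Lyapunov function for a finite number of stable second order linear time-invariant systems. Int J Adapt Control Signal Process. 2002;16:709--728.

\bibitem{MZM} Montanari AN, Zanin P, Motter AE. Disorder-promoted stability. arXiv:2609.25226.

\bibitem{MDH} Mosby LS, Dalwadi MP, Hadjivasiliou Z. Spatiotemporal oscillations driven by spatial heterogeneity and growth. arXiv:2610.08001.

\bibitem{PD} Packard A, Doyle J. The complex structured singular value. Automatica. 1993;29:71--109.

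\bibitem{kirillov} Kirillov ON. Nonconservative Stability Problems of Modern Physics. Berlin: De Gruyter; 2013.

\end{thebibliography}

\end{document}
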